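# A SHARP THRESHOLD FOR SMALL LINEAR RELAXATIONS OF A CLASS OF SUBMODULAR UTILITY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a nonzero, continuous, concave, nondecreasing function with $f(0)=0$. We consider the set defined by $w\le f(ax)$ and $x\in\{0,1\}^n$, with weights $0<a_j\le\theta$, where $\theta$ may be infinite. We ask how many linear inequalities are needed, in the worst case, to approximate its convex hull within a factor $r$ in the $w$ direction.

The answer changes at an explicit constant $\kappa(f,\theta)\le 4/3$. For fixed $r>\kappa$, $O(n)$ inequalities in the original variables suffice. For fixed $1<r<\kappa$, the number needed is $2^{\Theta(n)}$. In this range we also determine the effect of auxiliary variables: with $k$ of them, the least number $m$ of inequalities satisfies $\log m=\Theta(n/(k+1)+\log n)$. Every ratio $r>1$ is attained by an extended formulation of linear size. For the exponential utility and sufficiently small $\theta$, a number of inequalities independent of $n$ gives a better worst-case ratio than all the lifted submodular inequalities of Ahmed and Atamtürk together.

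*Keywords:* Submodular function maximization, expected utility, approximate formulations, extended formulations, polyhedra.

## 1. INTRODUCTION

Let $N$ be a set of $n$ items with real weights $0<a_j\le\theta$, where $\theta\in(0,\infty]$. A *utility* is a continuous, concave, nondecreasing function $f:\mathbb R_+\to\mathbb R_+$ with $f(0)=0$ that is not identically zero. It defines the submodular function $h(S)=f(a(S))$, where $a(S)=\sum_{j\in S}a_j$. Ahmed and Atamtürk [1] studied the set
$$F=\{(x,w)\in\{0,1\}^N\times\mathbb R:\ w\le f(ax)\},$$
which occurs once for each scenario, market or bidder in models of capital budgeting, facility location and auctions. Their version allows a constant term and weights of both signs. It reduces to ours by complementing variables and shifting $f$.

The linear formulations in [1] have exponentially many inequalities. We ask how strong a small formulation of $F$ can be. Three lines of work bear on this question.

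**Submodular and lifted inequalities.** Nemhauser and Wolsey [10] formulate submodular maximization with one inequality for each subset of $N$. Ahmed and Atamtürk strengthen these inequalities by lifting, and observe much smaller gaps in their experiments. Shi, Prokopyev and Zeng [11] show that the exact lifting functions are subadditive, which yields facets. Li, Wang, Chen and Dai [9] give further facets and treat general integer variables. We know of no earlier analysis of worst-case strength against size for $F$.

**Approximate formulations of knapsack sets.** Bienstock [5] approximates the knapsack polytope to any fixed accuracy by an extended formulation of polynomial size. Answering a question of Bienstock and McClosky [6], Faenza and Sanità [7] show that auxiliary variables are necessary for this. In the original space, a fixed relative error below $2/27$ can require $n^{\Omega(\sqrt n)}$ inequalities. Their instance has one heavy item and many equal light items, and we use an instance of the same shape.

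**Water-filling relaxations.** For Nash social welfare, Feng, Hu and Li [8] relax the logarithm of a weighted sum by keeping the heaviest items whole and treating the others as divisible. They also apply this to convex scheduling costs. Their analysis uses allocations that are envy-free up to one item, as in Barman, Krishnamurthy and Vaish [4]. Section 3 adapts their relaxation and this method of analysis to a general utility with bounded weights. The idea of the relaxation is theirs. We show that no relaxation of subexponential size in the original variables has a better worst-case ratio, and we determine the cost of going beyond it.

For $x\in[0,1]^N$ let $\hat h(x)=\max\{w:(x,w)\in\operatorname{conv}(F)\}$. A *relaxation* of $F$ is a system of linear inequalities in $x$, $w$ and auxiliary real variables whose projection contains $F$. The bounds $\mathbf 0\le x\le\mathbf 1$ are always included and are not counted. The relaxation has *ratio* $r$ if all its solutions satisfy $w\le r\hat h(x)$. Given $f$ and $\theta$, let $m(n,k,r)$ be the least $m$ such that every weight vector on $n$ items admits a relaxation of ratio $r$ with at most $m$ inequalities and at most $k$ auxiliary variables.

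For real numbers $0<M\le\theta$, $t>0$ and $0<p<1$, put
$$q=1-p,\qquad z=\min\{t/q,\ t+pM\},\qquad \bar z=\max\{z,M\}.$$
Taking the supremum over $M$, $t$ and $p$, define
$$\kappa=\kappa(f,\theta)=\sup\ \frac{q f(z)+p f(\bar z)}{q f(t)+p f(t+M)}.\tag{1}$$
Our main result, Theorem 1, states that for every utility, every $\theta$ and every fixed $r$,
$$m(n,0,r)=O(n)\quad\text{if } r>\kappa,\qquad\qquad \log m(n,k,r)=\Theta\Big(\frac n{k+1}+\log n\Big)\quad\text{if } 1<r<\kappa .$$
With unbounded weights, $\kappa$ is $4/3$ for $f(v)=\min\{v,1\}$, it is $3/(2\sqrt2)$ for $f(v)=\sqrt v$, and it is numerically $1.172$ for $f(v)=1-e^{-v}$.

In Section 2 we collect the tools. In Section 3 we reach every ratio above $\kappa$ with few inequalities, and in Section 4 we prove the lower bound. In Section 5 we construct the matching extended formulations. Section 6 compares the threshold with the submodular and lifted formulations for the exponential utility.

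## 2. PRELIMINARIES

We write $f'$ for the right derivative of $f$. If $\psi$ is concave on $\mathbb R_+$ and $\psi(0)=0$, then $\psi$ is subadditive and $\psi(v)/v$ is nonincreasing. We use both facts freely.

**2.1. The threshold.** Let $U$ and $D$ be the numerator and the denominator in (1). The number $z$ is the unique solution of
$$qz+p\max\{z,M\}=t+pM,\tag{2}$$
and it satisfies $qz\le t\le z\le\bar z\le t+M$.

**Proposition 1.** *We have $1\le\kappa\le4/3$, and $\kappa>1$ unless $f$ is linear.*

*Proof.* Concavity and (2) give $U\ge D$. Also $D\ge q^2f(z)+pf(\bar z)$ and $f(\bar z)\ge f(z)$. Hence $U/D\le1/(q^2+p)\le4/3$.

If $f$ is not linear, it is not affine on some interval $[t,t+M]$ with $t>0$ and $M\le\theta$. For $q\le t/M$ we then have $U=f(t+pM)>D$. $\square$

When $\theta=\infty$, we may assume $z\le M$, so that $t=qz$. Indeed, if $z>M$, replacing $(M,t)$ by $(z,qz)$ preserves $U$ and does not increase $D$. This gives the values quoted in Section 1.

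- For $f(v)=\min\{v,1\}$, the choice $q=1/2$, $z=M=1$ gives $4/3$.
- For $f(v)=\sqrt v$, scale so that $z=1$ and let $r=\sqrt{9/8}$. By Cauchy–Schwarz, $r\sqrt{M+q}\ge\sqrt M+\sqrt{q/8}$. Hence $rD\ge p\sqrt M+(1+2q)\sqrt{q/8}\ge U$, with equality for $q=1/2$ and $M=4$.
- For $f(v)=1-e^{-v}$, we have $1-qe^{-z}\le e^{t}(1-qe^{-t})$, because $qf(z)\le t\le e^t-1$. So $U/D$ is at most its limit as $M\to\infty$. Therefore $\kappa=\sup_{q,z}(1-qe^{-z})/(1-qe^{-qz})$, which is numerically $1.172$.

**2.2. Levels and balanced sets.** A random set $T\subseteq N$ *represents* $x$ if $\Pr(j\in T)=x_j$ for all $j$. Thus $\hat h(x)$ is the maximum of $\mathbb E f(a(T))$ over all such $T$. We write $\hat h_\varphi(x)$ for this maximum when $f$ is replaced by $\varphi$.

The *level* $z(x)$ is the largest $z\ge0$ such that $\sum_j\min\{a_j,z\}x_j\ge z$. For $z=z(x)$ and $q_x=1-\sum_{a_j>z}x_j$, we have
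$$\sum_j\min\{a_j,z\}x_j=z,\qquad \sum_{a_j\le z}a_jx_j=q_xz.\tag{3}$$
If $z>0$, then (3) gives $q_x\ge0$. If $z=0$, then $\sum_jx_j<1$, so again $q_x\ge0$. Let $V$ be a random variable that equals $a_j$ with probability $x_j$ for each $a_j>z$, and equals $z$ with probability $q_x$. Then $\mathbb EV=ax$. Define
$$L(x)=\mathbb Ef(V).$$

For a random set $T$, let $Z=a(T)$, let $Y$ be the largest weight in $T$ (zero if $T$ is empty), and let $t$ be the least value that $Z$ takes with positive probability. Call $T$ *balanced* if $Z\le t+Y$ almost surely. This is envy-freeness up to one item.

**Lemma 1.** *Let $\varphi$ be concave. Then $\hat h_\varphi(x)$ is attained by a balanced set. For every balanced set representing $x$, we have $t\le z(x)$, and $\max\{Y,z(x)\}$ has the distribution of $V$.*

*Proof.* Among the optimal random sets, choose one that minimizes $\mathbb EZ^2$. Suppose it is not balanced. Take an outcome $T_1$ with $Z>t+Y$, an outcome $T_2$ of weight $t$, and an item $i\in T_1\setminus T_2$. Move equal amounts of probability from $T_1$ and $T_2$ to $T_1\setminus i$ and $T_2\cup i$. The marginals are unchanged. The two new weights lie strictly between the old ones and have the same sum. So $\mathbb E\varphi(Z)$ does not decrease while $\mathbb EZ^2$ decreases, a contradiction.

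Next, $\sum_j\min\{a_j,t\}x_j\ge\mathbb E\min\{Z,t\}=t$, so $t\le z(x)$. A balanced set therefore contains at most one item heavier than $z(x)$, which proves the last assertion. $\square$

**2.3. Projection.** The following bound is standard.

**Lemma 2.** *If $k$ variables are eliminated from a system of $m$ linear inequalities, the projection is described by at most $\min\{m^{k+1},2^m\}$ inequalities.*

*Proof.* Let $B$ be the $m\times k$ matrix of the eliminated variables. By Farkas' lemma, one inequality for each extreme ray of $\{u\ge\mathbf 0:uB=\mathbf 0\}$ suffices. Such a ray is determined by its support, which is nonempty and has at most $k+1$ elements. $\square$

## 3. VALID INEQUALITIES

For $z>0$ let $c_z=f(z)-zf'(z)\ge0$ and
$$\psi_z(v)=\begin{cases}f'(z)\,v,& v\le z,\\ f(v)-c_z,& v\ge z.\end{cases}$$
Put $c_0=0$ and $\psi_0=f$. The function $\psi_z$ is concave and nondecreasing, and vanishes at zero. Moreover $\psi_z\le f\le c_z+\psi_z$, and the second inequality is an equality on $[z,\infty)$. By subadditivity of $\psi_z$, the *level inequality*
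$$w\le R_z(x):=c_z+\sum_{j\in N}\psi_z(a_j)x_j\tag{4}$$
is valid for $F$.

With the logarithm in place of $f$, these are the inequalities of [8]. They also have an interpretation in terms of [1] when $f$ is differentiable. Adjoin a set $S$ of fictitious items of total weight $z$, lift the submodular inequality on $S$ exactly with the variables in $N$, and set the fictitious variables to zero. As the fictitious weights tend to zero, the result tends to (4).

Let $z'\ge z(x)$. Since $\psi_{z'}$ is linear on $[0,z(x)]$, equation (3) gives
$$R_{z'}(x)=\mathbb E\,[c_{z'}+\psi_{z'}(V)]\le\mathbb E f(\max\{V,z'\}).\tag{5}$$
In particular, $R_{z(x)}(x)=L(x)$.

**Proposition 2.** *For every $x\in[0,1]^N$, we have $L(x)\le\kappa\,\hat h(x)$.*

*Proof.* Let $z=z(x)$. Take a balanced set representing $x$, and realize $V$ as $\max\{Y,z\}$. If $t=z$, then $Z\ge V$. If $t=0$, then $Z\le V$. In both cases $Z=V$, because the means agree, and the claim follows.

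So let $0<t<z$, and put $\mu=(f(z)-\kappa f(t))/(z-t)$. Fix an outcome and consider the convex function
$$G(v)=f(V)-\kappa f(v)-\mu(V-v).$$
It suffices to show that $G(Z)\le0$. Taking expectations then gives $L(x)\le\kappa\,\mathbb Ef(Z)\le\kappa\hat h(x)$.

Let $M=\min\{V,\theta\}$. Then $Y\le M$, $V=\max\{z,M\}$ and $Z\le t+M$. We also have $V<t+M$. This is clear if $M=V$. Otherwise $z>\theta$, so $V$ is constant, and $V=\mathbb EZ<t+\theta$ because $Z=t$ with positive probability.

We can therefore choose $p,q>0$ with $p+q=1$ and $q(z-t)=p(t+M-V)$. This is equation (2), so
$$p\,G(t+M)=qf(z)+pf(V)-\kappa\,[qf(t)+pf(t+M)]\le0 .$$
If $V=z$, then $G(t)=0$ and $Z\in[t,t+M]$. If $V>z$, then $G(V)\le0$ and $Z\in[V,t+M]$. In both cases convexity gives $G(Z)\le0$. $\square$

Few levels are needed, however widely the weights are spread.

**Proposition 3.** *For $0<\varepsilon\le1/2$, there are $O(n\varepsilon^{-1}\log\varepsilon^{-1})$ level inequalities that form a relaxation of ratio $\kappa/(1-\varepsilon)$. If $f$ is bounded and $f'(0)<\infty$, this ratio is attained without auxiliary variables by a number of inequalities that depends only on $f$ and $\varepsilon$.*

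*Proof.* Index the items so that $a_1\le\dots\le a_n$, and let $A_i=a_1+\dots+a_i$, with $A_0=0$. Use the levels $0,a_1,\dots,a_n$, together with a geometric grid of ratio $1+\varepsilon$ covering each interval $[A_i/2,A_i/\varepsilon]$, $i\ge1$. By Proposition 2, it suffices to find, for each $x$, a right-hand side of at most $L(x)/(1-\varepsilon)$.

Let $z=z(x)$. If $z=0$, use level $0$. Otherwise let $l$ be the number of weights that are at most $z$.

Suppose $z\le A_l/\varepsilon$, and let $i\le l$ be the least index with $z\le A_i/\varepsilon$. Then $z\ge\max\{a_i,A_{i-1}\}\ge A_i/2$. So some chosen level $z'$ lies in $[z,(1+\varepsilon)z]$, and (5) gives $R_{z'}(x)\le(1+\varepsilon)L(x)$.

Suppose instead that $z>A_l/\varepsilon$. Then $q_x<\varepsilon$ by (3), so $l<n$. For $z'=a_{l+1}$, inequality (5) gives
$$R_{z'}(x)\le q_xf(z')+\sum_{j>l}f(a_j)x_j\le\frac1{1-q_x}\sum_{j>l}f(a_j)x_j\le\frac{L(x)}{1-\varepsilon}.$$

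For the second assertion, choose $0<z_1<z_2$ with $f(z_1)\ge(1-\varepsilon)f'(0)z_1$ and $f(z_2)\ge(1-\varepsilon)\sup f$. A geometric grid of levels handles $z(x)\in[z_1,z_2]$, as above. The inequality $w\le\sup f$ handles $z(x)>z_2$. Level $0$ handles $z=z(x)<z_1$, because
$$\sum_{a_j\le z}f(a_j)x_j\le f'(0)q_xz\le q_xf(z)/(1-\varepsilon).\qquad\square$$

## 4. A LOWER BOUND

We now show that no other choice of subexponentially many inequalities improves on $\kappa$. The argument in [7] finds points of which no two can be cut off by one inequality. To reach the exact threshold and an exponential bound, we instead estimate the probability that one inequality cuts off a random point.

**Proposition 4.** *Let $1\le r<\kappa$. There is a constant $c>0$ such that, for all sufficiently large $n$ and all $k\ge0$,*
$$m(n,k,r)\ge\max\{e^{cn/(k+1)},\ cn\}.$$
*The bound holds already for weight vectors with at most two distinct values.*

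*Proof.* Choose $M,t,p$ in (1) with $U>rD$, and put $\eta=1-rD/U$. By Proposition 1, $0<\eta\le1/4$. Let $s=\lfloor q(n-1)/16\rfloor$. Take one item, numbered $0$, of weight $M$, and a set $N'$ of $n-1$ items of weight $\delta=t/s$. For large $n$ we have $s\ge1$ and $\delta\le\theta$.

For each $S\subseteq N'$ with $|S|=s$, let $x^S$ equal $p$ on item $0$, one on $S$, and zero elsewhere. Only one distribution represents $x^S$, so $\hat h(x^S)=D$. Say that a valid inequality
$$w\le\alpha+\beta x_0+\sum_{j\in N'}\pi_jx_j\tag{6}$$
*catches* $S$ if its right-hand side at $x^S$ is at most $rD$.

*Claim. Inequality (6) catches a uniformly random $S$ with probability at most $e^{1-\eta s/2}$.*

If a coefficient of $x$ is negative, replace its variable by $1$. This preserves validity, since $h$ is nondecreasing, and does not increase the right-hand side on the cube. So we may assume $\beta\ge0$ and $\pi\ge\mathbf 0$. Validity at the origin gives $\alpha\ge0$.

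Let $v_0=\lceil z/\delta\rceil$ and $v_1=\lceil(\bar z-M)/\delta\rceil$. By (2) and $qz\le t$,
$$qv_0+pv_1\le s+1,\qquad v_1\le v_0\le 2s/q\le n-1 .$$
Let $J\subseteq N'$ consist of $v_0$ items with the smallest coefficients, and let $\tau$ be the largest coefficient on $J$. Put $d_j=\tau-\pi_j$ for $j\in J$ and $d_j=0$ otherwise. Then $0\le d_j\le\tau$ and $\pi_j\ge\tau-d_j$ on $N'$.

Apply (6) to the set $J$, and to a set formed by item $0$ and $v_1$ items of $J$. This gives
$$\alpha+v_0\tau-d(J)\ge f(z),\qquad \alpha+\beta+v_1\tau\ge f(\bar z).$$
Adding these with multipliers $q$ and $p$, and using $\pi(S)\ge s\tau-d(S)$, we obtain
$$\alpha+p\beta+\pi(S)\ \ge\ U-\tau+q\,d(J)-d(S).\tag{7}$$

Let $\gamma=s/(n-1)\le q/16$. Every $A\subseteq N'$ satisfies $\Pr(A\subseteq S)\le\gamma^{|A|}$. For $u\in[0,1]^{N'}$, expanding $\prod_{j\in S}(1+(e^{u_j}-1))$ therefore gives
$$\mathbb E\,e^{u(S)}\le\prod_{j\in N'}\big(1+\gamma(e^{u_j}-1)\big)\le e^{q\,u(N')/8}.\tag{8}$$

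Suppose $\tau>2U/s$. If $S$ is caught, then $\tau|S\setminus J|\le\pi(S)<U$, so $|S\cap J|>s/2$. Apply (8) to the indicator vector of $J$. By Markov's inequality, this event has probability at most $e^{qv_0/8-s/2}\le e^{-s/4}\le e^{1-\eta s/2}$.

Suppose $\tau\le2U/s$, and take $u=sd/(2U)$. If $S$ is caught, then (7) gives $u(S)\ge q\,u(N')+\eta s/2-1$. By (8) and Markov's inequality, this has probability at most $e^{1-\eta s/2}$. The claim is proved.

Now project a relaxation of ratio $r$ onto $(x,w)$. Since $w$ is unbounded below in $F$, each inequality of the projection either has the form (6) or does not involve $w$. Those of the second kind hold on the whole cube. Hence every $S$ is caught by an inequality of the first kind, and there are at least $e^{\eta s/2-1}$ of these. If the relaxation has $m$ inequalities and $k$ auxiliary variables, Lemma 2 gives $\min\{m^{k+1},2^m\}\ge e^{\eta s/2-1}$. Since $s$ is linear in $n$, the proposition follows. $\square$

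## 5. EXTENDED FORMULATIONS

In this section we match Proposition 4 for every $k$. We classify subsets of $N$ by patterns of rounded weights, as in approximation schemes for scheduling [2], and take a disjunction over the patterns [3].

A plain disjunction is too large, because it makes a copy of a light item at each scale where that item can matter. We let patterns at distant scales share their copies. This is harmless because, at any given $x$, only the scales near $z(x)$ need to be treated accurately.

Fix $0<\varepsilon\le1/10$. In Sections 5.1 and 5.2, the constants in bounds on size depend only on $\varepsilon$.

**5.1. Localization.** Let $z=z(x)>0$, and put
$$c=c_{\varepsilon z},\qquad \psi=\psi_{z/\varepsilon},\qquad \varphi=\psi_{\varepsilon z}-\psi_{z/\varepsilon}.$$
The right derivative of $\varphi$ is the positive part of $\min\{f'(v),f'(\varepsilon z)\}-f'(z/\varepsilon)$. So $\varphi$ is concave and nondecreasing, vanishes at zero, and is constant beyond $z/\varepsilon$. We have
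$$f\le c+\varphi+\psi,\qquad \varphi(\varepsilon^2z)\le\varepsilon f(z),\qquad \varphi\le f(z/\varepsilon)\le f(z)/\varepsilon.\tag{9}$$
The middle inequality follows from $\varphi(\varepsilon^2z)\le\varepsilon^2zf'(\varepsilon z)\le\varepsilon f(\varepsilon z)$. The next lemma shows that little is lost by bounding the three parts separately.

**Lemma 3.** $\displaystyle c+\hat h_\varphi(x)+\sum_j\psi(a_j)x_j\le\frac{1+\varepsilon}{1-\varepsilon}\,\hat h(x).$

*Proof.* Take a balanced set $T$ that attains $\hat h_\varphi(x)$, and let $V=\max\{Y,z\}$.

First, $\Pr(Z<\varepsilon z)\le\varepsilon$. Indeed, if this event has positive probability, then $t<\varepsilon z$, so $Z-V\le t<\varepsilon z$ always. On the event itself, $Z-V<-(1-\varepsilon)z$. The bound now follows from $\mathbb E(Z-V)=0$.

Second, $\sum_{j\in T}\psi(a_j)\le\psi(Z)+\varepsilon f(Z)$. If $Z\le z/\varepsilon$, this holds by linearity of $\psi$. Otherwise we use $Z-Y\le t\le z$ to obtain
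$$\sum_{j\in T}\psi(a_j)\le\psi(Y)+zf'(z/\varepsilon)\le\psi(Z)+\varepsilon f(z/\varepsilon)\le\psi(Z)+\varepsilon f(Z).$$

The function $f-\varphi-\psi$ is nonnegative and equals $c$ on $[\varepsilon z,\infty)$. Taking expectations, we get
$$(1+\varepsilon)\,\mathbb Ef(Z)\ge(1-\varepsilon)c+\hat h_\varphi(x)+\sum_j\psi(a_j)x_j.\qquad\square$$

**5.2. A formulation of linear size.** Let $b=1+\varepsilon$. Rounding the weights up to integer powers of $b$ multiplies each $h(S)$ by a factor between $1$ and $1+\varepsilon$. So, at the cost of this factor in the ratio, we assume that all weights are such powers. The bound $\theta$ plays no role here. Let $H$ be the least integer with $b^H\ge\varepsilon^{-5}$.

A nonempty set $T$ has *scale* $s$ if $b^s\le a(T)<b^{s+1}$. With the notation of Proposition 3, let $i$ be the least index such that $a(T)\le A_i$. Then $T$ contains an item of index at least $i$, so $a(T)\ge\max\{a_i,A_{i-1}\}\ge A_i/2$. We therefore retain only the $O(n)$ scales for which $[b^s,b^{s+1})$ meets one of the intervals $[A_i/2,A_i]$.

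A *pattern* is a vector $\nu=(s;n_0,\dots,n_{H-1})$, where $s$ is a retained scale and the $n_i$ are nonnegative integers with
$$\gamma_\nu:=\sum_in_ib^{s-i}<b^{s+1}.$$
A set of scale $s$ has pattern $\nu$ if it contains exactly $n_i$ items of weight $b^{s-i}$ for each $i$. There are $O(1)$ patterns per scale. An item is *coarse* for $\nu$ if its weight lies in $(b^{s-H},b^s]$, and *fine* if its weight is at most $b^{s-H}$.

Call $\nu$ *deficient* if $\gamma_\nu\le(1-\varepsilon)b^s$. Put $\sigma_\nu=b^s-\gamma_\nu$ in that case and $\sigma_\nu=0$ otherwise, and let $\ell_\nu=\gamma_\nu+\sigma_\nu$. If $T$ has pattern $\nu$, then its fine items have total weight at least $\sigma_\nu$, and $a(T)\le\frac{1+\varepsilon}{1-\varepsilon}\ell_\nu$. If $\nu$ is deficient, then
$$\ell_\nu=b^s,\qquad \sigma_\nu\ge\varepsilon\ell_\nu,\qquad a_j\le\varepsilon^2\sigma_\nu\ \text{ for every fine item } j.\tag{10}$$

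Put two deficient patterns in the same *group* if they have the same counts $n_i$ and their scales agree modulo $H$. There are $O(1)$ groups. We introduce a variable $\lambda_\nu$ for each pattern, a variable $u^\nu_j$ for each item $j$ that is coarse for $\nu$, and variables $\mu_g$ and $y^g_j$ for each group $g$ and item $j$. The constraints are
$$w\le\frac{1+\varepsilon}{1-\varepsilon}\sum_\nu f(\ell_\nu)\lambda_\nu,\qquad \lambda\ge\mathbf 0,\qquad \sum_\nu\lambda_\nu\le1,\qquad \mu_g=\sum_{\nu\in g}\lambda_\nu,\tag{11}$$
$$0\le u^\nu_j\le\lambda_\nu,\qquad 0\le y^g_j\le\mu_g,\qquad \sum_\nu u_j^\nu+\sum_gy^g_j\le x_j,\tag{12}$$
$$\sum_{j:\,a_j=b^{s-i}}u^\nu_j=n_i\lambda_\nu\qquad\text{for each pattern }\nu\text{ and }0\le i<H,\tag{13}$$
$$\sum_{j\text{ fine for }\nu}a_jy^g_j\ \ge\sum_{\nu'\in g:\ \ell_{\nu'}\le\ell_\nu}\sigma_{\nu'}\lambda_{\nu'}\qquad\text{for each group } g\text{ and }\nu\in g.\tag{14}$$
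Each item is coarse for $O(1)$ patterns, so there are $O(n)$ variables and constraints.

**Proposition 5.** *System (11)–(14) is a relaxation of $F$ of ratio $1+O(\varepsilon)$, with an absolute implied constant.*

*Proof.* Let $T$ have pattern $\nu$. Set $\lambda_\nu=1$ and let $u^\nu$ indicate the coarse items of $T$. If $\nu$ belongs to a group $g$, set $\mu_g=1$ and let $y^g$ indicate the fine items of $T$. Set all other auxiliary variables to zero. For $T=\emptyset$, set all of them to zero. This extends every point of $F$ to a solution.

Now consider any solution. Within a group, the sets of fine items are nested. Serving the patterns in order of increasing scale, we obtain from (14) vectors $y^\nu\ge\mathbf 0$, supported on the items that are fine for $\nu$, such that
$$ay^\nu=\sigma_\nu\lambda_\nu,\qquad\sum_{\nu\in g}y^\nu\le y^g .$$
Let $\chi$ be concave and nondecreasing with $\chi(0)=0$. By (10), each deficient $\nu$ satisfies $\lambda_\nu\chi(\sigma_\nu)\le\sum_j\chi(a_j)y^\nu_j$. Subadditivity, (12) and (13) then give
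$$\sum_\nu\lambda_\nu\chi(\ell_\nu)\le\sum_j\chi(a_j)x_j.\tag{15}$$

If $z(x)=0$, then $\sum_jx_j<1$, and $x$ is represented by a random set with at most one element. Hence $\hat h(x)\ge\sum_jf(a_j)x_j$, and (15) with $\chi=f$ finishes the proof. So let $z=z(x)>0$, and define $c,\varphi,\psi$ as in Section 5.1.

*Claim.* $\sum_\nu\lambda_\nu\varphi(\ell_\nu)\le(1+\varepsilon)\hat h_\varphi(x)+2\varepsilon f(z)$.

Discard the deficient patterns with $\ell_\nu\le\varepsilon^2z$. By (9), they contribute at most $\varepsilon f(z)$ to the left-hand side.

Discard also the deficient patterns with $\ell_\nu\ge z/\varepsilon^3$. For such a pattern and a fine item $j$, (10) gives $\max\{a_j,z\}\le\varepsilon^2\sigma_\nu$. Therefore
$$\sum_j\min\{a_j,z\}\,y^\nu_j\ \ge\ \frac{z}{\varepsilon^2\sigma_\nu}\,ay^\nu=\frac{z\lambda_\nu}{\varepsilon^2}.$$
By (3) and (12), the variables $\lambda_\nu$ of these patterns sum to at most $\varepsilon^2$. By (9), they too contribute at most $\varepsilon f(z)$.

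Since $b^H\ge\varepsilon^{-5}$, at most one pattern remains in each group. We now build a random set. Take disjoint events $E_\nu$ of probabilities $\lambda_\nu$, and ignore those of probability zero.

1. On $E_\nu$, for each pattern that was not discarded, choose coarse items with conditional marginals $u^\nu/\lambda_\nu$, taking exactly $n_i$ items of weight $b^{s-i}$. This is possible by (12) and (13), since the section of a cube by an integer cardinality equation is an integral polytope.
2. For each group $g$ with a remaining pattern $\nu$, consider the event $\bigcup_{\nu'\in g}E_{\nu'}$, which has probability $\mu_g$. On this event, independently add a balanced set representing $y^\nu/\mu_g\in[0,1]^N$.

No item is chosen twice, and the marginals are at most $x$. Since $\varphi$ is nondecreasing, the expected value of $\varphi$ is at most $\hat h_\varphi(x)$.

A pattern that is not deficient contributes exactly $\lambda_\nu\varphi(\ell_\nu)$ to this expectation. In step 2, the added weight is at most its mean plus the weight of one fine item, hence at most $(1+\varepsilon)\sigma_\nu$. So on the event of group $g$ the total weight is at most $(1+\varepsilon)\ell_\nu$, and its integral over that event is $\lambda_\nu\ell_\nu$. For $0\le v\le(1+\varepsilon)\ell_\nu$ we have
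$$\varphi(v)\ge\frac{v\,\varphi(\ell_\nu)}{(1+\varepsilon)\ell_\nu}.$$
The group therefore contributes at least $\lambda_\nu\varphi(\ell_\nu)/(1+\varepsilon)$. This proves the claim.

Combining (9), the claim and (15) with $\chi=\psi$, we obtain
$$\sum_\nu\lambda_\nu f(\ell_\nu)\le(1+\varepsilon)\Big[c+\hat h_\varphi(x)+\sum_j\psi(a_j)x_j\Big]+2\varepsilon f(z).$$
Lemma 3 bounds the bracket. Propositions 1 and 2, with $\theta=\infty$, give $f(z)\le L(x)\le\frac43\hat h(x)$. Hence $w\le(1+O(\varepsilon))\hat h(x)$ by (11). $\square$

**5.3. Fewer auxiliary variables.** The system can be arranged along a line so that few variables cross any point. This lets us eliminate variables in separate pieces.

**Proposition 6.** *For every $r>1$ there is a constant $C$, depending only on $r$, such that for all $n\ge1$ and $k\ge0$,*
$$m(n,k,r)\le Cn\,2^{Cn/(k+1)}.$$

*Proof.* Choose $\varepsilon$ so that the rounding and Proposition 5 together give ratio $r$. We rewrite (11)–(14) with running sums. Each update of a running sum is an equation that defines a new variable, and each equation counts as two inequalities. We maintain:

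- the sums that occur in (11);
- for each group, a balance that records the left-hand side of (14) minus its right-hand side;
- for each open pattern, the current sum in (13).

Scan the integers $e$ in increasing order, and do the following at step $e$.

1. Open the patterns of scale $e+H-1$. For each, impose $\lambda_\nu\ge0$ and update the sums in (11). If $\nu$ is deficient, subtract $\sigma_\nu\lambda_\nu$ from the balance of its group and require the balance to be nonnegative. The items scanned so far are exactly those that are fine for $\nu$, so this is (14).
2. Scan the items of weight $b^e$ one at a time. For item $j$, impose (12), add $a_jy^g_j$ to the balance of each group $g$, and add $u^\nu_j$ to the sum of each open pattern $\nu$.
3. Impose (13) for weight $b^e$ and each open pattern, and restart these sums. Close the patterns of scale $e$.

At the end, impose the remaining constraints of (11).

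This produces an equivalent list of $m_0=O(n)$ inequalities. Only $O(1)$ patterns are open at any time. Wherever the list is cut, an auxiliary variable that occurs on both sides is a variable $\mu_g$, the variable $\lambda_\nu$ of an open pattern, a running sum in current use, or a variable of the current item. Their number is at most a constant $d\ge1$.

Cut the list into $K=\min\{\lfloor k/d\rfloor+1,\ m_0\}$ consecutive segments of length at most $\lceil m_0/K\rceil$. Keep the auxiliary variables that occur in more than one segment. There are at most $d(K-1)\le k$ of them. Eliminate the others separately in each segment. By Lemma 2, the number of inequalities that remain is at most
$$K\,2^{\lceil m_0/K\rceil}\le2m_0\,2^{dm_0/(k+1)}.\qquad\square$$

Propositions 3, 4 and 6 together give the main result.

**Theorem 1.** *Fix a utility $f$, a bound $\theta\in(0,\infty]$ and a ratio $r>1$, and let $\kappa$ be given by (1). As $n\to\infty$, the following hold, with constants that depend only on $f$, $\theta$ and $r$.*

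1. *If $r>\kappa$, then $m(n,0,r)=O(n)$. If in addition $f$ is bounded and $f'(0)<\infty$, then $m(n,0,r)=O(1)$.*
2. *If $r<\kappa$, then uniformly in $k\ge0$,*
$$\log m(n,k,r)=\Theta\Big(\frac n{k+1}+\log n\Big).$$
*In particular, $m(n,0,r)=2^{\Theta(n)}$. Moreover, $m(n,k,r)=\Theta(n)$ for $k\ge n$.*

## 6. THE EXPONENTIAL UTILITY

Let $f(v)=1-e^{-v}$, the utility used in the experiments of [1]. Here $\theta$ bounds the value of one investment divided by the risk tolerance. Write $\rho_j(S)=h(S\cup j)-h(S)$, and consider inequalities
$$w\le h(S)-\sum_{j\in S}\pi_j(1-x_j)+\sum_{j\notin S}\pi_jx_j.\tag{16}$$

The *submodular formulation* [1, 10] has two of them for each $S$. In the first, $\pi_j=\rho_j(N\setminus j)$ on $S$ and $\pi_j=\rho_j(S)$ outside $S$. In the second, $\pi_j=\rho_j(S\setminus j)$ on $S$ and $\pi_j=\rho_j(\emptyset)$ outside $S$.

By the *lifted formulation* we mean all valid inequalities (16) in which either $\pi_j=\rho_j(S)$ for all $j\notin S$, or $\pi_j=\rho_j(S\setminus j)$ for all $j\in S$. It contains the lifted inequalities of [1] and their exact versions in [11]. We make no claim about the additional single-phase inequalities of [9].

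**Proposition 7.** *Let $f(v)=1-e^{-v}$ and $\theta<\infty$. Take worst-case ratios over all $n$ and all weights in $(0,\theta]$.*

1. *The submodular formulation has worst-case ratio at least $e/(e-1)$.*
2. *The lifted formulation has worst-case ratio at least $1+\theta/4-o(\theta)$ as $\theta\to0$.*
3. *$\kappa(f,\theta)\le1+\theta e^\theta/7$.*

*Proof.* (1) Let $a_j=x_j=\delta=n^{-1/2}$ for all $j$, with $n\to\infty$. Then $\hat h(x)\le f(ax)=1-1/e$. Put $y=a(S)$. The right-hand sides of the two inequalities are, respectively, at least
$$f(y)-\sqrt n\,e^{\delta-\sqrt n}+e^{-y}\frac{f(\delta)}\delta(1-y\delta)$$
and
$$\Big[f(y)-\sum_{j\in S}\rho_j(S\setminus j)\Big]+\frac{f(\delta)}\delta(1-y\delta).$$
The first is $1-o(1)$, uniformly in $y$. Both terms of the second are nonnegative. Its last term is $1-o(1)$ if $y\le n^{1/4}$. Otherwise its bracket is at least $f(y)-ye^{\delta-y}=1-o(1)$.

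(2) Fix $0<W<z$ and let $\theta\to0$. Take $\lceil2z/\theta\rceil$ heavy items of weight $\theta$, and light items of a common weight $\delta\le\theta^2$ with total weight $W$. Let $x_j=1/2$ on the light items, and give the heavy items the common value that makes $ax=z$. Then $\hat h(x)\le f(z)$. We show that the right-hand side $R$ of every lifted inequality at $x$ satisfies
$$R\ge f(z)+\tfrac14We^{-z}\theta-o(\theta),\tag{17}$$
uniformly over these inequalities. We may assume $R\le f(z)+\theta$.

Let $y=a(S)$. Validity at the sets $S\cup j$ and $S\setminus j$ gives $\pi_j\ge a_j(f'(y)-\theta)$ for $j\notin S$, and $\pi_j\le a_j(f'(y)+\theta)$ for $j\in S$. Hence
$$R\ge f(y)+f'(y)(z-y)-\theta a(N).$$
Since $a(N)$ is bounded and $f$ is strictly concave, $y\to z$ uniformly. So for small $\theta$, the set $S$ contains some but not all heavy items.

By the definition of the lifted formulation, the inequality is then tight at two sets $S'$ and $S'\cup i$, one of which is $S$, where $i$ is heavy. Let $y'=a(S')$ and $\sigma=(f(y'+\theta)-f(y'))/\theta$. Validity at $S'\cup j$ and at $(S'\cup i)\setminus j$ gives
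$$\pi_j\ge f(y'+a_j)-f(y')\quad(j\notin S'),\qquad \pi_j\le f(y'+\theta)-f(y'+\theta-a_j)\quad(j\in S').$$
For a heavy item, both bounds equal $\sigma a_j$. For a light item, they equal $a_j(\sigma+e^{-z}\theta/2+o(\theta))$ and $a_j(\sigma-e^{-z}\theta/2+o(\theta))$. Writing the inequality around $S'$, we obtain
$$R\ge f(y')+\sigma(z-y')+\tfrac14We^{-z}\theta-o(\theta).$$
Since $|f''|\le1$, the line of this chord satisfies $f(y')+\sigma(z-y')\ge f(z)-\theta^2/8$. This proves (17). Finally, $We^{-z}/f(z)$ is arbitrarily close to $1$ when $z$ is small and $W/z$ is close to $1$.

(3) In (1), $U$ and $D$ are expectations of $f$ under two distributions on $[t,t+M]$ with the same mean $t+pM$. The second is supported on the endpoints. Their variances differ by $\Delta=pq\,[M^2-(\bar z-z)^2]$. On this interval, $f(v)+e^{-t}v^2/2$ is convex and $f(v)\ge ve^{-t-\theta}$. Hence
$$\frac UD-1\le\frac{e^\theta\Delta}{2(t+pM)}.$$
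If $z\ge M$, the right-hand side is at most $e^\theta M/8$. If $z=sM$ with $s<1$, then $t+pM=M(p+qs)\ge2M\sqrt{pqs}$. In that case the right-hand side is at most $e^\theta M\sqrt s\,(2-s)/8<e^\theta M/7$. $\square$

**Corollary 1.** *For the exponential utility and every sufficiently small $\theta$, there is a relaxation in the original variables of ratio $1+\theta/6$ whose number of inequalities depends only on $\theta$. This ratio is smaller than the worst-case ratio of the lifted formulation.*

*Proof.* Combine Propositions 3 and 7. $\square$

The comparison concerns worst cases only, and neither family implies the other. For example, the first submodular inequality for $S$ is exact at the point $x^S$ of Section 4, whereas the level inequalities are not.

## 7. CONCLUDING REMARKS

For every utility and every bound on the weights, the constant (1) separates the ratios attainable with linearly many inequalities in the original variables from those that need exponentially many. Between $1$ and this constant, auxiliary variables reduce the exponent in inverse proportion to their number, until the size becomes polynomial.

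Theorem 1 does not cover $r=\kappa$ or $r=1$. The constants in Section 5 grow quickly as $r$ approaches $1$, and we have made no computational study. The level inequalities, by contrast, are simple enough to be placed in an initial formulation before any lifted cuts are generated. The exact worst-case ratio of the lifted formulation remains to be determined.
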